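# The Stabilising Horizon of Linear Quadratic MPC without Terminal Weight for Gaussian Random Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper locates the horizon at which linear quadratic model predictive control (MPC), with no terminal weight or terminal constraint, becomes stable on a large random plant. The plant has $n$ states and $m$ inputs. Its state matrix has independent $\mathcal N(0,\sigma^2/n)$ entries with $\sigma>1$, so about $\nu n$ modes are unstable, where $\nu=1-\sigma^{-2}$. The input matrix and the weights do not depend on the state matrix. Two statements hold with probability tending to one as $n\to\infty$. The closed loop is unstable at every horizon $N$ with $Nm\le\nu n-10\sqrt{n\ln n}$, even when a terminal weight is added. If the singular values of the input matrix and the stage weights are bounded above and away from zero, it is stable without terminal weight at every $N\ge\nu n/m+C(n/m)^{3/4+\varepsilon}$. Thus, when $m/n\to0$, stability begins where the number of decision variables reaches the number of unstable modes, to leading order. For the same plants with identity weights, the usual estimates based on the cost-to-go ask for a horizon exponential in $n/m$.

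## 1. Introduction

Let a linear plant be controlled by repeatedly minimising

$$
J_N=\sum_{i=0}^{N-1}\left(x_{i+1}^TQx_{i+1}+u_i^TRu_i\right)+x_N^TPx_N \tag{1}
$$

and applying the first input. We are mainly interested in $P=0$. Chen (2020) stressed that such controllers are routinely run with short horizons and are often stable, although the available theory does not cover them. He proposed adding a contractive terminal constraint when the optimal one-step value function (OSVF) is a control Lyapunov function (CLF). This leaves open how long the horizon of the unmodified controller really has to be.

Under suitable controllability assumptions, a sufficiently long horizon is stabilising (Grimm et al., 2005; Jadbabaie & Hauser, 2005). The standard explicit estimates use a constant $\gamma$ that bounds the cost-to-go in terms of the stage cost, and give horizons of order $\gamma\ln\gamma$ (Grüne & Rantzer, 2008; Grüne et al., 2010). Finite-tail costs reduce the requirement by changing the objective (Köhler & Allgöwer, 2021). Recent work gives exact worst-case bounds for several finite horizon linear quadratic criteria (Couthures et al., 2026), and shows that global stability of constrained linear MPC is undecidable (Löfberg, 2026). None of these results identifies the true threshold for a typical plant.

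This paper answers that question for the classical model of a large, randomly coupled system (May, 1972). With $n_u$ unstable modes and $m=o(n)$ inputs, the threshold is

$$
N=(1+o(1))\,n_u/m .
$$

Both sides of the threshold concern the closed-loop eigenvalues themselves, so the result does not depend on a choice of Lyapunov function. The closest earlier statement we know is that of Rawlings and Muske (1993), who proved stability for $N\ge n_u$ using an infinite-horizon tail cost and a terminal equality constraint on the unstable modes. Here the count is shown to be asymptotically sufficient with neither ingredient, and also necessary.

The proof follows the predicted terminal state in place of the plant state. It obeys a linear recursion similar to the closed loop. Below the threshold, that recursion contains an untouched Gaussian block which forces instability. Above it, the recursion is close to a well-conditioned Kalman filter, even though the cost-to-go is exponentially large.

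Section 2 states the model. Section 3 gives the main theorem and proves it from two plant properties, which are verified in Section 4. Section 5 compares the result with the OSVF condition, with cost-to-go estimates and with terminal weights. Section 6 concludes.

## 2. Finite Horizon MPC for Random Linear Systems

The plant is

$$
x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad 1\le m\le n.
$$

For $Q,P\succeq0$ and $R\succ0$, the minimiser of (1) is unique and linear in $x_0=x(t)$. Write the closed loop as $x(t+1)=F_Nx(t)$, and let $\rho$ denote spectral radius. We use the following assumptions.

- **A1:** The entries of $A$ are independent $\mathcal N(0,\sigma^2/n)$ variables, with $\sigma>1$. The matrices $B,Q,R,P$ are deterministic.
- **A2:** The singular values of $B$, $Q$ and $R$ lie in $[1/\kappa,\kappa]$.

Put

$$
\theta=m/n,\qquad \nu=1-\sigma^{-2},\qquad \mathcal R_j=\operatorname{range}[B,AB,\dots,A^{j-1}B].
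$$

By the circular law (Bai, 1997), the number $n_u$ of eigenvalues of $A$ outside the unit disc satisfies $n_u/n\to\nu$ in probability.

Fix $0<\varepsilon<1/10$. Positive constants $c,C$ depend only on $\sigma,\kappa,\varepsilon$ unless stated otherwise. *With high probability* (w.h.p.) means with probability at least $1-Cn^{-c}$, so $n$ may be assumed large in proving such statements. Real subspaces are identified with their complexifications, and $\dagger$ denotes the pseudoinverse.

Two results from random matrix theory are needed. The first is a direct consequence of the cited local law.

**Fact 1** (Cipolloni et al., 2021, Theorem 3.1). *Under A1, fix $|\zeta|\le(1+\sigma)/2$ and $n^{-1+\varepsilon}\le\eta\le1$, and let $Z=\zeta I-A$. With probability at least $1-Cn^{-3}$,*

$$
cn\eta\le\operatorname{tr}\left[\eta^2(Z^*Z+\eta^2I)^{-1}\right]\le Cn\eta. \tag{2}
$$

**Fact 2** (Alt et al., 2021, Theorem 2.1). *A $k\times k$ matrix with independent $\mathcal N(0,1/k)$ entries has spectral radius at most $1+k^{-1/2+\varepsilon/2}$ with probability at least $1-C/k$.*

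We also use Anderson's inequality, the Hanson–Wright inequality, and the equivalence of the $L^1$ and $L^2$ norms of Gaussian polynomials of bounded degree. An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$, also when prescribed entries are set to zero. In particular, $\|A\|\le3\sigma$ w.h.p.

**Remark 1.** Suppose that the action of a Gaussian matrix is revealed on successive subspaces, each determined by what has already been revealed. By rotational invariance, its action on the remaining orthogonal complement still has independent Gaussian entries. This applies to $\mathcal R_1,\mathcal R_2,\dots$.

## 3. Stability Threshold for Finite Horizon MPC without Terminal Weight

### 3.1 The stabilising horizon

**Theorem 1 (Instability and stability).** *Suppose that A1 holds.*

1. *With probability at least $1-1/n$, we have $\rho(F_N)>1$ for every $N\ge1$ such that*
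$$
Nm\le\nu n-10\sqrt{n\ln n}.
$$
*This holds for any $Q,P\succeq0$ and $R\succ0$, and remains true if any deterministic matrix is added to $A$.*

2. *If A2 also holds and $P=0$, then w.h.p. $\rho(F_N)<1$ for every*
$$
N\ge\nu\,\frac nm+C\left(\frac nm\right)^{3/4+\varepsilon}.
$$

*Consequently, under A1–A2 with $P=0$, the smallest stabilising horizon $N^*$ satisfies $N^*m/n_u\to1$ in probability whenever $n\to\infty$ and $m/n\to0$.*

**Remark 2.** The estimates are uniform in $m$. With one input, $N^*/n\to\nu$. If $m$ is a fixed fraction of $n$, a horizon independent of $n$ is sufficient.

**Remark 3.** If state and input constraints contain the origin in their interiors, they are inactive near the origin. Theorem 1 then gives local instability or local asymptotic stability of the constrained controller.

### 3.2 Instability and stability proof

Let inputs $v=(v_0,\dots,v_{N-1})$ produce states $\xi_i$ from $\xi_0=0$. Write

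$$
\xi_N=\mathcal Cv,\qquad \xi_{N-1}=\mathcal C_-v,\qquad J_N=v^THv,\qquad W_N=\mathcal CH^{-1}\mathcal C^T.
$$

These matrices depend on $A$ only through $B,AB,\dots,A^{N-1}B$. The next lemma is a finite horizon form of the duality between control and filtering.

**Lemma 1.** *If $A$ is invertible, then $F_N$ is similar to*

$$
E_N=\big(I-W_N(Q+P)\big)A+\mathcal CH^{-1}\mathcal C_-^TP. \tag{3}
$$

*Proof.* Let $(u_i,x_i)$ be the optimal plan and let $e=x_N$. By dynamic programming, the map $x_0\mapsto e$ is a product of matrices $(I+BR^{-1}B^TS_j)^{-1}A$ with $S_j\succeq0$. It is therefore invertible.

Write the plan at the next instant as $(u_1,\dots,u_{N-1},0)+v$. Optimality of the old plan gives

$$
\sum_{i=1}^{N-1}\left(x_{i+1}^TQ\xi_i+u_i^TRv_{i-1}\right)=-e^TP\xi_{N-1}.
$$

Up to a constant, the new cost is therefore

$$
v^THv+2(Ae)^T(Q+P)\mathcal Cv-2e^TP\mathcal C_-v.
$$

At its minimiser, the new terminal state $Ae+\mathcal Cv$ equals $E_Ne$. ∎

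**Lemma 2.** *Let $M=M_0+UXV^T\in\mathbb R^{n\times n}$, where $M_0,U,V$ are deterministic, $V^TU=I_k$, and $X$ has independent $\mathcal N(0,\omega^2)$ entries. For $1\le j\le k-3$,*

$$
\Pr\{\rho(M)\le1\}\le\frac n\omega\,\big(\omega^2(k-j-2)\big)^{-j/2}.
$$

*Proof.* Separate the first row by writing $X=X_0+e_1g^T$. Set

$$
M_1=M_0+UX_0V^T,\qquad b=Ue_1,\qquad y_i=V^TM_1^ib.
$$

Let $d_i$ be the distance of $y_i$ from the span of $y_0,\dots,y_{i-1}$. Then $y_0=e_1$ and $d_0=1$. As power series,

$$
\det(I-\zeta M)=\det(I-\zeta M_1)\Big(1-\sum_{i\ge0}\zeta^{i+1}g^Ty_i\Big).
$$

Taking logarithms shows that $\operatorname{tr}M^{j+1}$ equals $(j+1)g^Ty_j$ plus a function of $X_0$ and $g^Ty_0,\dots,g^Ty_{j-1}$. Conditional on these, the trace is Gaussian with standard deviation $(j+1)\omega d_j$. Since $\rho(M)\le1$ forces it into $[-n,n]$,

$$
\Pr\{\rho(M)\le1\}\le(n/\omega)\,\mathbb E\,d_j^{-1}.
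$$

Next, $y_{i+1}=V^TM_0M_1^ib+X_0y_i$. Condition on $X_0y_0,\dots,X_0y_{i-1}$, which determine $M_1^ib$ and $y_0,\dots,y_i$. The component of $y_{i+1}$ orthogonal to $y_0,\dots,y_i$ is then Gaussian with covariance $\omega^2d_i^2I_{k-i-1}$. By Anderson's inequality, the conditional mean of $d_{i+1}^{-2}$ is at most $d_i^{-2}/(\omega^2(k-i-3))$. Iterating and applying Cauchy–Schwarz proves the claim. ∎

For stability, let $Y(\zeta)=[\zeta I-A,\,-B]$. Consider two conditions, with parameters $0<\delta\le1/2$, $\Gamma\ge2$ and an integer $L\ge1$.

- **C1:** Whenever $\big||\zeta|-1\big|\le\delta$, the matrix $Y(\zeta)$ has full row rank, $\|Y(\zeta)^\dagger\|\le\Gamma$, and $|Y(\zeta)^\dagger x|\le|x|/\delta$ for all $(x,u)\in\ker Y(\zeta)$.
- **C2:** For each $z\in\mathbb R^n$ there is a sequence $(\chi_i,w_{i-1})_{i\in\mathbb Z}$, zero for $i\le-L$ and of $\ell^2$ norm at most $\Gamma|z|$, such that
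$$
\chi_i=A\chi_{i-1}+Bw_{i-1}+z\,\mathbf 1_{\{i=0\}}.
$$

Condition C2 bounds the cost of rejecting an impulse that is announced $L$ steps ahead. The important feature of the next lemma is that $\Gamma$ enters only through its logarithm.

**Lemma 3.** *Let $Q=I$, $R=I$ and $P=0$. Suppose that $A$ is invertible, $(A,B)$ is stabilisable, and C1–C2 hold. Then $\rho(F_N)<1$ for all*

$$
N\ge L+C\delta^{-1}\ln(\Gamma/\delta),
$$

*where $C$ depends only on an upper bound for $\|A\|$ and $\|B\|$.*

*Proof.* Let $\Sigma\succeq0$ be the stabilising solution of the filtering Riccati equation

$$
\Sigma=AWA^T+BB^T,\qquad W=I-\Omega^{-1},\qquad \Omega=I+\Sigma.
$$

It exists because $(A,B)$ is stabilisable and the whole state is measured (Anderson & Moore, 1979). Thus $E=\Omega^{-1}A$ has $\rho(E)<1$. Also $0\preceq W\preceq I$, so $\|\Omega\|\le C$.

*Step 1: decay of $E^k$.* Let $\mathcal P(\zeta)$ be the orthogonal projector onto $\ker Y(\zeta)$. Differentiating $Y\mathcal P=0$ along a path gives

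$$
\dot{\mathcal P}=-Y^\dagger\dot Y\mathcal P-(Y^\dagger\dot Y\mathcal P)^*.
$$

By C1, $\|\dot{\mathcal P}\|\le2|\dot\zeta|/\delta$. For $1\le|\zeta|\le1+\delta/8$, it follows that $\|\mathcal P(\zeta)-\mathcal P(1/\bar\zeta)\|\le1/2$.

Given $\lambda$, put $h=Y(1/\bar\zeta)^*\lambda$. Then $|h|\ge|\lambda|/\Gamma$ and $\mathcal P(1/\bar\zeta)h=0$. Hence

$$
|Y(\zeta)h|\ge|(I-\mathcal P(\zeta))h|/\Gamma\ge|\lambda|/(2\Gamma^2).
$$

On the other hand, the Riccati equation gives

$$
Y(\zeta)Y(1/\bar\zeta)^*=(I-\zeta^{-1}A\Omega^{-1})(I-\zeta E^T)\Omega.
$$

So $(I-\zeta E^T)^{-1}$ exists on this annulus and has norm at most $C\Gamma^2$ there. It is also analytic on the closed unit disc. Cauchy's estimate yields

$$
\|E^k\|\le C\Gamma^2(1+\delta/8)^{-k}. \tag{4}
$$

*Step 2: convergence of $W_N$.* Consider the Hilbert space of square-summable plant trajectories $\tau=(\xi_i,v_{i-1})_{i\le0}$. Let $\mathcal T_N$ consist of those that vanish for $i\le-N$. For $y\in\mathbb R^n$ define

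$$
y_{-j}=(E^T)^jy,\qquad \lambda_i=\Omega^{-1}y_i,\qquad \xi_i=Wy_i,\qquad v_{i-1}=B^T\lambda_i.
$$

Since $y_{i-1}=A^T\lambda_i$, the Riccati equation shows that this is a trajectory $\tau$. For any trajectory $\tau'$, the identity $\xi_i=y_i-\lambda_i$ gives

$$
\langle\tau,\tau'\rangle=\sum_{i\le0}\big(y_i^T\xi_i'-y_{i-1}^T\xi_{i-1}'\big)=y^T\xi_0'.
$$

In particular, $\|\tau\|^2=y^TWy$. Therefore

$$
y^TW_Ny=\max_{\tau'\in\mathcal T_N}\big(2y^T\xi_0'-\|\tau'\|^2\big)=y^TWy-\operatorname{dist}(\tau,\mathcal T_N)^2. \tag{5}
$$

Take $N=L+k$ with $k\ge1$, and delete the part of $\tau$ with $i\le-k$. The deleted part has squared norm $y_{-k}^TWy_{-k}\le|y_{-k}|^2$. What remains satisfies the plant equation with an added impulse $A\xi_{-k}$ at time $1-k$. Subtracting the correspondingly shifted sequence from C2 gives an element of $\mathcal T_N$. By (5),

$$
\|W-W_N\|\le C\Gamma^2\|E^k\|^2. \tag{6}
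$$

*Step 3: stability.* By (3), $E_N=E+(W-W_N)A$. By (4), $\|(\zeta I-E)^{-1}\|\le C\Gamma^2/\delta$ for $|\zeta|\ge1$. Together with (6), this makes $\zeta I-E_N$ invertible for all $|\zeta|\ge1$ once

$$
C\Gamma^8\delta^{-1}(1+\delta/8)^{-2k}<1.
$$

Lemma 1 completes the proof. ∎

*Proof of Theorem 1.*

*Item 1.* The matrix $A$, with or without a deterministic shift, is almost surely invertible. Fix $N$ with $h=\nu n-Nm\ge10\sqrt{n\ln n}$, and put $k=n-Nm=n/\sigma^2+h$.

Reveal $A$ on $\mathcal R_N$, and choose $V$ with $k$ orthonormal columns in $\mathcal R_N^\perp$. Condition on everything except the centred Gaussian part $X$ of $V^TAV$. By Remark 1 and (3),

$$
E_N=M_0+UXV^T,\qquad U=\big(I-W_N(Q+P)\big)V,
$$

with $M_0,U,V$ fixed. The range of $W_N$ lies in $\mathcal R_N$, so $V^TU=I$.

Apply Lemma 2 with $\omega^2=\sigma^2/n$ and $j=\lfloor h/2\rfloor-2\ge h/4$. We have $\omega^2(k-j-2)\ge1+h/(2n)\ge e^{h/(3n)}$, and hence

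$$
\Pr\{\rho(F_N)\le1\}\le n^{3/2}e^{-h^2/(24n)}\le n^{-2}.
$$

There are at most $n$ horizons to consider.

*Item 2.* The pair $(A,B)$ is almost surely controllable. Propositions 1 and 2 below provide a constant $\theta_0>0$ such that, for $\theta\le\theta_0$, C1 and C2 hold w.h.p. with

$$
\delta=c\,\theta^{3/4+3\varepsilon/2},\qquad \Gamma=\exp(C\theta^{-2\varepsilon}),\qquad L\le\nu/\theta+\theta^{-1/2-\varepsilon}+1.
$$

Both conditions assert that linear equations have solutions of bounded norm. The change of variables $x\mapsto Q^{1/2}x$, $u\mapsto R^{1/2}u$ therefore alters $\delta$ and $\Gamma$ only by constant factors. Lemma 3 gives stability for all $N\ge\nu/\theta+C\theta^{-3/4-4\varepsilon}$. Replace $\varepsilon$ by $\varepsilon/4$.

If $\theta>\theta_0$, apply the propositions to the first $\lfloor\theta_0n\rfloor$ inputs. Then $L,\Gamma,1/\delta$ are bounded by constants. Condition C2 and the bound on $\|Y^\dagger\|$ survive the addition of inputs. The rest of C1 follows by decreasing $\delta$ below $1/\Gamma$. Lemma 3 gives stability for all $N\ge C$.

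The final assertion follows from the two items and $n_u/n\to\nu$. ∎

## 4. Properties of the Random Plant

Throughout this section A1–A2 hold and $\theta\le\theta_0$, where $\theta_0$ is a sufficiently small constant.

### 4.1 Verification of C1

Let $\Pi$ project orthogonally onto $\mathcal R_1^\perp$. Put $Z=\zeta I-A$ and $\eta=\theta^{1-\varepsilon}$.

Left and right eigenvectors of a Gaussian matrix are known to be nearly orthogonal (Chalker & Mehlig, 1998; Fyodorov, 2018). We need this for whole spaces of approximate eigenvectors, with the input directions removed. The proof uses the planting method of random combinatorics (Achlioptas & Coja-Oghlan, 2008).

**Lemma 4.** *W.h.p., for all $|\zeta|\le(1+\sigma)/2$ and all $x,\lambda\in\mathbb C^n$,*

$$
|\lambda^*x|\le C\eta^{-3/2}\big(|Z^*\lambda|+\eta|\lambda|\big)\big(|\Pi Zx|+\eta|x|\big). \tag{7}
$$

*Proof.* Moving $\zeta$ by at most $\eta$ changes the right side by a factor of at most four. It suffices to treat a net of $Cn^2$ points, with failure probability $Cn^{-3}$ at each. Fix $\zeta$ and put

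$$
K=(Z^*\Pi Z+\eta^2I)^{-1},\qquad K'=(ZZ^*+\eta^2I)^{-1},\qquad \mu=\|K^{1/2}K'K^{1/2}\|.
$$

It is enough to show that $\mu\le C\eta^{-3}$. Let $\mathcal G$ be the event (2). On $\mathcal G$, a rank-$m$ perturbation bound gives $\operatorname{tr}K\le Cn/\eta+m/\eta^2\le Cn/\eta$.

Given $A$, draw $x=K^{1/2}\gamma$, with $\gamma$ a standard complex Gaussian vector. The conditional density of $x$ is

$$
\pi^{-n}\det(K^{-1})\exp\big(-|\Pi Zx|^2-\eta^2|x|^2\big). \tag{8}
$$

Let $\mathcal X$ be the real plane spanned by $\operatorname{Re}x$ and $\operatorname{Im}x$. Let $G$ be the $2\times(n-2)$ block of $A$ mapping $\mathcal X^\perp$ to $\mathcal X$. Condition on $x$ and on the other three blocks of $A$.

The exponential in (8) does not involve $G$. So the law of $G$ is its Gaussian law reweighted by

$$
\det(K^{-1})=\det\begin{pmatrix}\eta I&\Pi Z\\-Z^*\Pi&\eta I\end{pmatrix}.
$$

This is a positive polynomial of degree at most four in $G$, because $G$ enters linearly through a matrix of rank at most four. By Cauchy–Schwarz and norm equivalence, an event of Gaussian probability $p$ has conditional probability at most $C\sqrt p$.

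Let $Z_1$ be the compression of $Z$ to $\mathcal X^\perp$, and put $S=\eta^2(Z_1^*Z_1+\eta^2I)^{-1}$. This matrix is fixed by the conditioning and satisfies $0\preceq S\preceq I$. By interlacing, $\mathcal G$ implies $\operatorname{tr}S\ge cn\eta$. When that inequality holds, Hanson–Wright and the preceding paragraph give $GSG^T\succeq c\eta I_2$, except with conditional probability $Ce^{-c_1n\eta}$ for a constant $c_1>0$.

If $GSG^T\succeq c\eta I_2$, split any $\lambda$ as $(a,\lambda_1)\in\mathcal X\oplus\mathcal X^\perp$. Minimising over $\lambda_1$ gives

$$
|Z^*\lambda|^2+\eta^2|\lambda|^2\ge|Z_1^*\lambda_1-G^Ta|^2+\eta^2|\lambda_1|^2\ge a^*GSG^Ta\ge c\eta\,\frac{|x^*\lambda|^2}{|x|^2}.
$$

It follows that, for a constant $C_1$,

$$
\Pr\big\{\mathcal G,\ x^*K'x>C_1|x|^2/\eta\big\}\le Ce^{-c_1n\eta}. \tag{9}
$$

Now fix $A\in\mathcal G$. Let $\gamma_1$ be the coordinate of $\gamma$ along a top eigenvector of $K^{1/2}K'K^{1/2}$, and let $\gamma_\perp$ be the orthogonal remainder. The independent events

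$$
|\gamma_1|^2\in[c_1n\eta/2,\;c_1n\eta/2+1],\qquad |K^{1/2}\gamma_\perp|^2\le2\operatorname{tr}K
$$

occur together with probability at least $ce^{-c_1n\eta/2}$. They imply $x^*K'x\ge c\mu n\eta$ and $|x|^2\le Cn/\eta$. If $\mu>C_2\eta^{-3}$ with $C_2$ large, they therefore imply the event in (9). Hence

$$
\Pr\{\mathcal G,\ \mu>C_2\eta^{-3}\}\le Ce^{-c_1n\eta/2}.
$$

Since $n\eta\ge n^\varepsilon$, this and Fact 1 finish the proof. ∎

Define the controllability margin

$$
s(\zeta)=\min\{|Z^*\lambda|:\lambda\perp\mathcal R_1,\ |\lambda|=1\}.
$$

The following argument adapts that of Sankar et al. (2006).

**Lemma 5.** *For $|\zeta|=1$ and $t>0$, we have $\Pr\{s(\zeta)\le t\theta\}\le(Ct)^{m+1}$. If $m=1$, this probability is also at most $Ct^4/|\operatorname{Im}\zeta|^2+Ce^{-cn}$.*

*Proof.* For a real unit vector $e\perp\mathcal R_1$, put

$$
d(e)=\min\{|Z^*\lambda|:\lambda\perp\mathcal R_1,\ e^T\lambda=1\}.
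$$

Let $\lambda_0$ attain $s(\zeta)$, so that $d(e)\le s(\zeta)/|e^T\lambda_0|$. The real or imaginary part of $\lambda_0$ has norm at least $2^{-1/2}$. An independent, uniformly distributed $e$ therefore satisfies $|e^T\lambda_0|\ge\sqrt\theta$ with probability at least $e^{-Cm}$. It suffices to bound $\Pr\{d(e)\le t\sqrt\theta\}$ for fixed $e$.

Let $\Pi'$ project onto the orthogonal complement of $\mathcal V=\mathcal R_1+\operatorname{span}(e)$, and let $D$ project orthogonally onto $\ker\Pi'Z$. Almost surely $D$ has rank $m+1$, and

$$
d(e)=|D(\bar\zeta e-A^Te)|,
$$

where $A^Te$ is independent of $D$. Since $\operatorname{Re}D=(D+\bar D)/2\succeq D/2$, the real-linear map $a\mapsto Da$ on $\mathbb R^n$ has at least $m+1$ singular values of size at least $2^{-1/2}$. Anderson's inequality bounds the required probability by $\Pr\{\chi^2_{m+1}\le2t^2m\}\le(Ct)^{m+1}$.

Now let $m=1$. Outside an event of probability $Ce^{-cn}$ determined by $\Pi'A$, we have $\|\Pi'A\|\le3\sigma$ and $|\Pi'Av|\ge|v|/2$ on $\mathcal V$. If $x=x_1+ix_2\in\ker\Pi'Z$ with $x_1,x_2$ real, then $|\Pi'Zx_2|\le C|x_1|$. Taking imaginary parts gives $|\operatorname{Im}\zeta|\,|\Pi'x_2|\le C|x_1|$. The lower bound on $\mathcal V$ then gives $|(I-\Pi')x_2|\le C(|x_1|+|\Pi'x_2|)$. Thus

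$$
|\operatorname{Re}x|\ge c|\operatorname{Im}\zeta|\,|x|\qquad\text{on }\ker\Pi'Z.
$$

The map $x\mapsto\operatorname{Re}x$ is the adjoint of $a\mapsto Da$. So all four singular values are at least $c|\operatorname{Im}\zeta|$, and two are at least $2^{-1/2}$. Bounding the four-dimensional Gaussian density proves the second estimate. ∎

**Proposition 1.** *W.h.p., C1 holds with $\delta=c\theta^{3/4+3\varepsilon/2}$ and $\Gamma=C\theta^{-2}$.*

*Proof.* Assume (7) and $\|A\|\le3\sigma$. If $0<s(\zeta)\le\eta$, take unit singular vectors with $\lambda\perp\mathcal R_1$, $Z^*\lambda=sx$ and $\Pi Zx=s\lambda$. Then $|\lambda^*x|\le C\sqrt\eta$, so

$$
s(\zeta+h)^2\le s(\zeta)^2+C\sqrt\eta\,s(\zeta)|h|+|h|^2.
$$

The function $s$ is Lipschitz, and this bounds its derivative almost everywhere on the part of any segment where $s<\eta$. Consequently $\min(s,\eta)$ is $C\sqrt\eta$-Lipschitz on the disc of Lemma 4.

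Set $t=\theta^{1/4+\varepsilon}$ and $\delta=ct\theta/\sqrt\eta$. Apply Lemma 5 at $\lceil2\pi/\delta\rceil$ equally spaced points of the unit circle. The probability that $s\le t\theta$ at one of them is at most

$$
C2^{-m}t^3/\delta+Ce^{-cn}\le Cn^{-3\varepsilon/2}.
$$

For $m\ge2$ this uses the first estimate. For $m=1$ it follows by summing $\min(t^2,t^4/|\operatorname{Im}\zeta|^2)$ and using $\delta\le t$.

With $c$ small, the Lipschitz bound now gives $s\ge t\theta/2$ whenever $\big||\zeta|-1\big|\le\delta$. The minimum-norm solution of $\Pi Zx=\Pi f$ satisfies

$$
|x|=\sup_{\lambda\perp\mathcal R_1}\frac{|\lambda^*f|}{|Z^*\lambda|}\le\frac{2|f|}{t\theta}.
$$

If $\Pi Zf=0$, then (7) improves this to $|x|\le C\sqrt\eta\,|f|/(t\theta)$. Finally, $u=B^\dagger(Zx-f)$ solves $Y(\zeta)(x,u)=f$ with $|u|\le C(|x|+|f|)$. Decreasing $\delta$ by a constant factor proves C1. ∎

### 4.2 Verification of C2

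Put

$$
\alpha=\theta^{1/2-\varepsilon},\qquad L=\lceil(\nu+\alpha)/\theta\rceil,\qquad k=n-Lm.
$$

Then $1/2\le\sigma^2k/n\le1-\alpha$.

We use the block version of the Gaussian Hessenberg reduction (compare Trotter, 1984). Reveal $A$ successively on $\mathcal R_1,\dots,\mathcal R_{L-1}$, choosing each new block of basis vectors by polar decomposition. This gives an orthonormal basis with blocks $1,\dots,L$ of size $m$ and a last block $*$ of size $k$. By Remark 1, the blocks of $A$ in this basis are independent and have the following form.

- For $j<L$, the block $A_{j+1,j}=\beta_j$ is positive definite, and $n\beta_j^2/\sigma^2$ is Wishart with $n-jm$ degrees of freedom. The blocks below it vanish.
- All other blocks have independent $\mathcal N(0,\sigma^2/n)$ entries.

Let $T(\zeta)$ be the submatrix of $\zeta I-A$ with block rows $2,\dots,L$ and block columns $1,\dots,L-1$. It is block triangular with diagonal blocks $-\beta_j$. Its inverse is a real matrix polynomial $\sum_{l=0}^{L-2}T_l\zeta^l$.

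**Lemma 6.** *W.h.p., $\sum_l\|T_l\|\le\exp(C\theta^{-2\varepsilon})$.*

*Proof.* Fix $|\zeta|=1$ and a real unit vector $v$ supported in block $j_0+1$. The solution of $T(\zeta)x=v$ has $x_j=0$ for $j>j_0$, and

$$
x_{j_0}=-\beta_{j_0}^{-1}v,\qquad x_{j-1}=\beta_{j-1}^{-1}\Big(\zeta x_j-\sum_{i\ge j}A_{ji}x_i\Big)\quad(2\le j\le j_0). \tag{10}
$$

Block row $j$ of $A$ is independent of $(x_i)_{i\ge j}$.

We need two moment bounds. First, for a real unit vector $h$, the variable $h^T\beta_j^{-2}h$ has the law of $n/(\sigma^2\chi^2_{n-jm-m+1})$. Treating real and imaginary parts separately gives, for any fixed complex $h$,

$$
\big\||\beta_j^{-1}h|^2\big\|_{L^m}\le|h|^2/b_j,\qquad b_j=\sigma^2\big(1-(j+3)\theta\big).
$$

Second, if $g$ is centred Gaussian in $\mathbb R^{2m}$ with covariance at most $\omega^2I$, then

$$
\mathbb E|h+g|^{2m}\le(|h|^2+4m\omega^2)^m.
$$

Indeed, convexity reduces this to covariance $\omega^2I$. The left side is then $\exp(\omega^2\nabla^2/2)|h|^{2m}$, and $\nabla^2|h|^{2j}\le8mj|h|^{2j-2}$ for $j\le m$.

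Put $a_j=\||x_j|^2\|_{L^m}$ and $r_j=\sum_{i\ge j}a_i$. Apply the two bounds conditionally in (10), and then Minkowski's inequality, to obtain

$$
b_{j-1}a_{j-1}\le a_j+4\sigma^2\theta r_j.
$$

Let $q_j=\max(b_j-1,\sqrt\theta)$ and $\Psi_j=r_j+a_j/q_j$. Since $q_{j-1}\ge q_j$,

$$
\Psi_{j-1}\le\frac{1+q_{j-1}}{b_{j-1}}\Big(1+\frac{4\sigma^2\theta}{q_{j-1}}\Big)\Psi_j.
$$

At most $C\alpha/\theta$ indices have $b_j-1<\sqrt\theta$. Each contributes a factor of at most $1+C\alpha$, because $b_j\ge1-C\alpha$. For the remaining indices the first factor equals one, and $\sum\theta/q_j\le C\ln(1/\theta)$. As $\Psi_{j_0}\le C/\sqrt\theta$, we obtain $r_1\le\exp(C\theta^{-2\varepsilon})$.

Cauchy's coefficient formula now gives $\||T_lv|\|_{L^{2m}}\le\exp(C\theta^{-2\varepsilon})$. In each block take a $1/2$-net of the unit sphere with at most $5^m$ points. By Markov's inequality, the probability that some $|T_lv|$ on these nets exceeds $\theta^{-2}$ times this bound is at most $L^2(5\theta^4)^m\le Cn^{-2}$. Summing over blocks and coefficients proves the lemma. ∎

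**Lemma 7.** *W.h.p., $\rho(A_{**})<1$ and $\sup_{|\zeta|=1}\|(\zeta I-A_{**})^{-1}\|\le\theta^{-C}$.*

*Proof.* Suppose first that $\theta\le n^{-1/4}$. Since $\alpha\ge n^{-1/2+\varepsilon}$, Fact 2 gives $\rho(A_{**})\le1-\alpha/4$ w.h.p.

For fixed $\zeta$, a given row of $\zeta I-A_{**}$ lies within distance $r$ of the span of the others with probability at most $C\sqrt n\,r$. These distances are the reciprocals of the column norms of the inverse. Hence $\Pr\{\|(\zeta I-A_{**})^{-1}\|>t\}\le Cn^2/t$. By Fubini and Markov, w.h.p.

$$
\int_{|\zeta|<2}\|(\zeta I-A_{**})^{-1}\|^{1/2}\,d^2\zeta\le n^2.
$$

The integrand is subharmonic off the spectrum. Averaging over discs of radius $\alpha/8$ bounds the resolvent on the unit circle by $Cn^6\le C\theta^{-24}$.

Now suppose that $\theta>n^{-1/4}$. Put $m'=\lceil\theta^2n\rceil\ge\sqrt n$ and $j=\lceil\theta^{-1/2}\rceil$. Apply the block reduction to $A_{**}$, starting from a coordinate subspace of dimension $m'$. On the first $j$ blocks, the subdiagonal part has norm at most $1-\alpha/2+C\theta$. The upper triangular part has norm at most $C\sqrt{jm'/n}\le C\theta^{3/4}$. These estimates fail with probability at most $Cje^{-m'/2}$.

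Thus $A_{**}^i$ has norm at most $(1-\alpha/4)^i$ on the starting subspace, for $i\le j$. Covering the coordinates by $C\theta^{-2}$ such subspaces gives, w.h.p.,

$$
\|A_{**}^i\|\le C\theta^{-2}(1-\alpha/4)^i\qquad(i\le j).
$$

Since $j\alpha\ge\theta^{-\varepsilon}$, we have $\|A_{**}^j\|\le1/2$. Therefore $\sum_{i\ge0}\|A_{**}^i\|\le C\theta^{-3}$. ∎

**Proposition 2.** *W.h.p., C2 holds with the above $L$ and $\Gamma=\exp(C\theta^{-2\varepsilon})$.*

*Proof.* For $\hat\chi=\sum_i\chi_i\zeta^{-i}$ and $\hat w=\sum_iw_i\zeta^{-i}$, the equation in C2 is $(\zeta I-A)\hat\chi-B\hat w=\zeta z$. Choose

$$
\hat\chi_L=0,\qquad \hat\chi_*=\zeta(\zeta I-A_{**})^{-1}z_*,\qquad (\hat\chi_j)_{j<L}=T(\zeta)^{-1}\big(\zeta z_i+A_{i*}\hat\chi_*\big)_{i=2}^L,
$$

where the subscripts denote blocks. This solves every block row except the first. That row is solved by $\hat w=B^\dagger((\zeta I-A)\hat\chi-\zeta z)$.

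By Lemmas 6 and 7, these real rational functions have no finite poles in $|\zeta|\ge1$, and are bounded by $\exp(C\theta^{-2\varepsilon})|z|$ on the unit circle. At infinity, $\hat\chi=O(\zeta^{L-1})$ and $\hat w=O(\zeta^L)$. Their Laurent coefficients therefore have the required support, and Parseval's identity gives the required norm. ∎

## 5. A Partially Actuated Random Network

As an example, take $Q=I$, $R=I$ and $B^TB=I$ under A1. This describes $n$ randomly coupled agents, $m$ of which are actuated. Three other routes to stability can be compared with Theorem 1.

**The OSVF condition.** The OSVF is $x^TMx$, with $M=A^T(I+BB^T)^{-1}A$. If it is a CLF, then some $F=A+BK$ satisfies $FM^{-1}F^T\prec M^{-1}$. Testing this on $A^Tw$ gives

$$
|A^Tw|<|w|\qquad\text{for all }0\ne w\perp\mathcal R_2.
$$

For $m\le0.46n$, the restriction of $A^T$ to $\mathcal R_2^\perp$ is an $(n-m)\times(n-2m)$ Gaussian matrix. Its norm is $\sigma(\sqrt{1-\theta}+\sqrt{1-2\theta})+o(1)>1$ in probability. So, with probability tending to one, the condition of Chen (2020) fails throughout this range. It does not involve $N$, so a longer horizon cannot restore it.

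**Cost-to-go estimates.** Let $x^TP_\infty x$ be the optimal infinite-horizon cost for the stage cost $|x|^2+|u|^2$, and put $\gamma=\|P_\infty\|$. The return difference identity and Jensen's formula give the classical bound

$$
(1+\gamma)^m\ge\det(I+B^TP_\infty B)\ge\prod_i\max\{1,|\lambda_i(A)|^2\}.
$$

By the circular law,

$$
\ln(1+\gamma)\ge\big(\ln\sigma^2-1+\sigma^{-2}-o(1)\big)\,n/m
$$

in probability, and the constant is positive. A horizon of order $\gamma\ln\gamma$ is therefore exponential in $n/m$, whereas the true threshold is linear.

**Terminal weights.** Item 1 of Theorem 1 limits what any terminal weight chosen independently of $A$ can achieve. A large scalar weight attains that limit, including at very short horizons.

**Proposition 3.** *In this example, let $\nu n+n^{1/2+\varepsilon}\le Nm\le n$. There is a deterministic $p$, allowed to depend on $n,m,N,\sigma$, such that $P=pI$ gives $\rho(F_N)<1$ w.h.p.*

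*Proof.* Almost surely $\mathcal C$ is injective, so $pH^{-1}\to(\mathcal C^T\mathcal C)^{-1}$ as $p\to\infty$. By (3),

$$
E_N\longrightarrow(I-\mathcal C\mathcal C^\dagger)A+(\mathcal C_-\mathcal C^\dagger)^T.
$$

The map $\mathcal C_-\mathcal C^\dagger$ sends $A^jBv$ to $A^{j-1}Bv$ for $1\le j<N$, and annihilates $\mathcal R_1$ and $\mathcal R_N^\perp$. It is therefore nilpotent. The limit is block triangular, and its other diagonal block is the compression of $A$ to $\mathcal R_N^\perp$.

That block is Gaussian of size $k=n-Nm$, with $\sigma^2k/n\le1-n^{-1/2+\varepsilon}$. It is stable w.h.p., by Fact 2 if $k\ge n/(16\sigma^2)$ and by the Gaussian norm bound otherwise. On this event $F_N$ is stable for all $p$ above a finite random value. Choose $p$ exceeding that value with conditional probability at least $1-1/n$. ∎

At $N=1$, adding $pI$ is equivalent to reducing the control weight. Hence one-step MPC without terminal weight, with sufficiently cheap control, has its stability threshold at $m/n=\nu$. When $m/n\to0$, no terminal weight independent of $A$ improves the leading term of the stabilising horizon.

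## 6. Conclusions

For Gaussian plants with $m=o(n)$ inputs, and with a well-conditioned input matrix and stage weights chosen independently of the state matrix, MPC without terminal ingredients becomes stable at $N=(1+o(1))n_u/m$. It remains stable at all longer horizons. For these plants with identity weights, the exponential horizons suggested by cost-to-go estimates are an artefact of the analysis.

The instability bound holds for a Gaussian perturbation of any nominal plant. The matching stability bound has been proved only for the centred Gaussian model. Its constant has not been evaluated, and the exponent $3/4$ is not claimed to be optimal. Lemmas 1 and 3 are deterministic, so extending the stability bound to sparse or non-Gaussian networks reduces to verifying C1 and C2.
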